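\documentclass{amsart}
\usepackage{amssymb,enumerate}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remarks}[lemma]{Remarks}

\newcommand{\df}[1]{\emph{#1}}
\newcommand{\aut}{\mathbb{A}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Age}{\mathit{Age}}
\newcommand{\Cur}{\mathit{Cur}}
\newcommand{\Prev}{\mathit{Prev}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\par\medskip\noindent#1.~\emph{#2}\par\nopagebreak\smallskip}

\begin{document}

\title[Computations that do not wait]{Asynchronous computations\\ that do not wait for stopped sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a network of finite automata updated in arbitrary order. G\'acs showed that under a commutative rule, the history of a site does not depend on this order. We ask whether a computation can also be independent of sites that, without any warning, are updated very late or never.

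For commutative rules this is possible only if the computation is short, whatever redundancy is used. Suppose that an output of a commutative network with $n$ sites and $q$ states survives, with probability $\delta$, the independent stopping of each site with probability $p$. Then the synchronous trajectory produces it in time polynomial in $n/\delta$, for fixed $p,q$. We determine the exponent up to an additive 3.

The obstacle disappears if individual sites may skip parts of their history. Every $n$-site network of bounded degree can be simulated by a bounded-degree network of finite automata, with a bundle of $O(\log n)$ cells per site, so that the bundles have invariant histories under every schedule. If the cells are late independently of each other, with small probability but with arbitrary dependence in time, then with high probability the slowdown is constant. A one-dimensional cellular automaton can be simulated in this way by a three-dimensional one, with polylogarithmic overhead in space and time. Consequently, for small $p>0$, uniform polynomial-size networks that survive random stopping decide exactly $\mathrm P$ if they are commutative, and exactly $\mathrm{PSPACE}$ without this restriction.
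\end{abstract}

\maketitle

\section{Introduction}

An \df{automaton} $\aut=(\CC,\St,N,f)$ has a set $\CC$ of sites, a finite set $\St$ of states, and a finite neighborhood $N(x)\ni x$ for every site. The map $f$ acts on configurations $\xi\in\St^{\CC}$, and its value at $x$ is determined by the states in $N(x)$. Site $x$ is \df{free} in $\xi$ if $f(\xi)(x)\ne\xi(x)$. \df{Activating} a set $U$ turns $\xi$ into the configuration $f(\xi,U)$ that agrees with $f(\xi)$ on $U$ and with $\xi$ elsewhere. A \df{schedule} is a sequence $U_0,U_1,\dots$ of sets to be activated. Together with an initial configuration it gives a \df{trajectory}, called \df{synchronous} if $U_u=\CC$ for all $u$. The \df{history} of a site is the sequence of its states with consecutive repetitions removed. The automaton is \df{commutative} if
\[
 f(f(\xi,U),V)=f(\xi,U\cup V)
\]
whenever $U,V$ are disjoint sets of sites free in $\xi$.

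G\'acs \cite{Gacs} proved that in a commutative automaton histories are invariant: the schedule decides only how far a site gets in a sequence fixed by the initial configuration. Every automaton of bounded degree can be embedded into a commutative one by the ``marching soldiers'' scheme \cite{Nakamura,Gacs}, in which a site keeps its age modulo 3 and waits for the neighbors that are behind. With Poisson clocks the slowdown is constant \cite{BS}. For more economical schemes see \cite{Baburin}.

The result of such a computation is safe from the schedule, but its completion is not. One soldier who stops will bring a whole connected network to a halt. It is natural to try redundancy: commutativity does allow a site to wait for just one of several suppliers. The difficulty is that a stopped site looks exactly like a slow one, and may resume at any moment with an arbitrarily old state.

Our first theorem shows that no commutative rule overcomes this in a long computation. Call a state \df{final} for a site if the site is never free in that state. A \df{$p$-random} set contains each site independently with probability $p$.

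\begin{theorem}\label{t.fragile}
Let $\aut$ be commutative, with $n$ sites and $q\ge2$ states. Let $\xi$ be a configuration, $a$ a final state of a site $o$, and $D$ a $p$-random set, $0<p<1$. Suppose that with probability at least $\delta>0$, some trajectory from $\xi$ that never activates a site of $D$ brings $o$ into state $a$. Then the synchronous trajectory from $\xi$ does so within $n^3sq^s$ steps, where
\[
 s=1+\Bigl\lfloor\frac{\ln(n/\delta)}{|\ln(1-p)|}\Bigr\rfloor .
\]
\end{theorem}

The bound is at most $qsn^3(n/\delta)^{\gamma}$ with $\gamma=\ln q/|\ln(1-p)|$, while without stopping a commutative automaton can work for about $q^n$ steps. Example~\ref{x.sharp} shows that $n^{\gamma-o(1)}$ steps can be needed. Nothing is assumed about the neighborhoods.

We will therefore give up commutativity, and ask for invariant histories only from groups of sites. Let $\zeta(x,t)$ be a synchronous trajectory of $\aut$, and let $\zeta(x,-1)$ be a blank symbol not in $\St$. Put
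\[
 \sigma(x,t)=(t\bmod 16,\ \zeta(x,t),\ \zeta(x,t-1)),
\]
and call the three fields of such a state $\Age,\Cur,\Prev$. The sites of the simulating automaton will be called \df{cells}. Site $x$ is represented by a set $B_x$ of $m_x$ cells, its \df{bundle}. The \df{history of a bundle} lists in order of time the states held by more than $2/3$ of its cells, with consecutive repetitions removed. We will require
\begin{equation}\label{e.sizes}
 m_x\le 2m_y\quad\text{for }y\in N(x),\qquad\text{and write}\quad \kappa=\sum_x10^{-m_x}.
\end{equation}
For $n$ sites, the common size $m_x=\lceil\log_{10}(2n/\delta)\rceil$ gives $2\kappa\le\delta$.

To measure speed, group the steps of a schedule into consecutive finite \df{periods}. A random schedule is \df{$p$-tardy} if there are random sets $D_1,D_2,\dots$ such that
\begin{enumerate}[(a)]
\item every cell outside $D_k$ is activated at least once in period $k$;
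\item $\Pr[v\in D_k]\le p$ for all $v,k$;
\item the sets $\{k:v\in D_k\}$ are independent for different cells $v$.
\end{enumerate}
Everything else may be chosen by an adversary who knows all the $D_k$.

\begin{example}\
\begin{enumerate}
\item Let $D_k=D$ for a $p$-random set $D$. The adversary may stop the cells of $D$ for ever, at moments of its choice. Among the other cells the ratio of speeds is unbounded.
\item Let the cells be driven by independent renewal clocks with a common waiting time distribution of finite mean. The time until the next tick is then tight, uniformly in the starting moment. So for every $p>0$ the schedule is $p$-tardy, with periods of a suitable constant duration. No higher moment is needed.
\end{enumerate}
\end{example}

\begin{theorem}\label{t.network}
For every $\Delta$ there are $d$ and $\eps,p_0>0$ with the following property. Let $\aut$ have symmetric neighborhoods of size at most $\Delta$, and let the positive integers $m_x$ satisfy \eqref{e.sizes}. Then there is an automaton $\aut^*$ on $\bigcup_xB_x$ with $16|\St|(|\St|+1)$ states, in which a cell reads at most $d\Delta$ other cells and is read by at most $2d\Delta$, such that the following holds for every synchronous trajectory $\zeta$ of $\aut$.

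Start the cells of $B_x$ in state $\sigma(x,0)$. Allow a fixed set of at most $\eps m_x$ \df{faulty} cells in each $B_x$, whose states are arbitrary at all times.
\begin{enumerate}[(a)]
\item Under every schedule, the history of $B_x$ is an initial segment of the sequence $\sigma(x,0),\sigma(x,1),\dots$.
\item Call a time interval a \df{round} if, for every $x$, all but $\eps m_x$ cells of $B_x$ are activated in it. After $2t$ disjoint rounds, every history has reached $\sigma(x,t)$.
\item Under a $p_0$-tardy schedule, for each $t$, with probability at least $1-2\kappa$ every history has reached $\sigma(x,t)$ after $4t$ periods.
\end{enumerate}
\end{theorem}

The redundancy does not depend on the duration of the computation. The network $\aut^*$ is built from expanders, but a lattice can be used at a polylogarithmic price.

\begin{theorem}\label{t.lattice}
There are absolute constants $p_1>0$ and $C$ with the following property. For every one-dimensional nearest-neighbor cellular automaton $\aut$, there is a cellular automaton $\mathbb K$ on $\ZZ^3$, with finitely many states and radius $8$, simulating it as follows.

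Let $\zeta$ be a synchronous trajectory of $\aut$ on $n$ consecutive sites, with fixed boundary states, and let $m_x\le m$ satisfy \eqref{e.sizes}. From $\zeta(\cdot,0)$ and the $m_x$ one can compute, in time polynomial in $n,m$, an initial configuration of $\mathbb K$ and disjoint sets $B_x$ of $m_x$ cells. Outside a box of size $Cnm^2\times Cm^2\times Cm^2$ all cells are and remain blank. The histories of the $B_x$, taken in a designated field of the state, satisfy the following.
\begin{enumerate}[(a)]
\item Under every schedule, the history of $B_x$ is an initial segment of the sequence $\sigma(x,0),\sigma(x,1),\dots$.
\item Under a $p_1$-tardy schedule, for each $t$, with probability at least $1-2\kappa$ every history has reached $\sigma(x,t)$ after $Cm^2t$ periods.
\end{enumerate}
\end{theorem}

The contrast between these theorems can be expressed by complexity classes. A \df{$p$-robust decider} for a language computes from each word, in polynomial time, a finite automaton, an initial configuration, and two sites $o_{\rm yes},o_{\rm no}$ having a final state ``on''. The number of states and the size of the neighborhoods are bounded independently of the word. No trajectory may turn the wrong one of the two sites on. With probability at least $2/3$ over a $p$-random set $D$, every schedule that activates each site outside $D$ infinitely often must turn the right one on.

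\begin{corollary}\label{c.complexity}
For all sufficiently small $p>0$, the languages with a commutative $p$-robust decider are exactly those in $\mathrm P$. The languages with any $p$-robust decider are exactly those in $\mathrm{PSPACE}$, and for each of them the automata can be finite pieces of one three-dimensional cellular automaton.
\end{corollary}

\begin{remarks}\
\begin{enumerate}
\item Theorem~\ref{t.lattice} is about stopping and delay only: its cells never compute wrongly, and a stopped cell can still be read. Its initial configuration contains a wiring plan. Neither simulation is claimed to resist transient noise in all cells. I do not know whether the lattice allows constant slowdown, or dimension two.

\item Transient noise is the subject of \cite{Toom,GR} in discrete time, and of \cite{Wang,GacsLong,CGW,DST} in connection with asynchrony. In these works every cell keeps being updated. Permanent defects in arrays have been handled by reconfiguration around cells that are known or detected to be defective \cite{CMS,Isokawa}. Here no cell is ever known to have stopped.

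\item Bundles restored through expanders go back to \cite{vN,Pippenger}; see \cite{DPPU} for their distributed counterpart. The use of a high threshold for advancing and a low one for catching up is taken from \cite{ST,Bracha}, where the network is complete and round numbers are unbounded. Fault-tolerant clocks on a grid of bounded degree are built in \cite{LS}, under delay bounds and with failure probability $o(n^{-1/2})$. Theorem~\ref{t.network} combines bounded degree, bounded memory, a constant fraction of failures and arbitrary schedules.

\item Section~\ref{s.lattice} constructs a finite-state wire for end-to-end communication. For this problem in general networks see \cite{AG,KOR}. The wire borrows Toom's triangles \cite{Toom}, intersecting quorums \cite{ABD} and the recycling of time-stamps \cite{IL}.
\end{enumerate}
\end{remarks}

\section{Commutativity implies fragility}

In this section $\aut$ is commutative and has $n$ sites. The two lemmas are essentially known from the theory of semi-modular circuits and persistent systems \cite{MB,Keller,LR}. Their proofs are short enough to include.

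A \df{run} from $\xi$ is a finite sequence of sites, activated one at a time, each free when its turn comes. Its entries are \df{moves}, and $(w,k)$ denotes the $k$th move of site $w$. Its \df{count vector} gives the number of moves of each site. By commutativity, a step of a trajectory can be replaced with a run listing the changing sites in any order. For a run $R$ and a vector $g$, let $R/g$ be obtained by deleting all moves $(w,k)$ with $k\le g(w)$.

\begin{lemma}[Replay]\label{l.replay}
Let $R,R'$ be runs from $\xi$ with count vectors $h,g$. Then $R'$ followed by $R/g$ is a run, with count vector $\max(g,h)$. If $g=h$ then $R$ and $R'$ end in the same configuration.
\end{lemma}

\begin{proof}
Of two different free sites, each stays free when the other moves, and the two orders give the same result. So a site $x$ free in $\xi$ stays free along $R$ until it moves. Its first move, appended to $R$ if there is none, can be carried to the front by transpositions without changing the end configuration. Now use induction on the length of $R'$.
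\end{proof}

For $W\subseteq\CC$, let $h_W^t$ be the count vector after $W$ has been activated $t$ times. Let $\Rec(\xi)$ be the set of sites that occur in some \df{cycle} at $\xi$, that is, in a run from $\xi$ to $\xi$.

\begin{lemma}\label{l.basic}\
\begin{enumerate}[(a)]
\item A trajectory that activates only sites of $W$ has count vector at most $h^t_W$ at time $t$.
\item If a run leads from $\xi$ to $\xi'$ then $\Rec(\xi)\subseteq\Rec(\xi')$.
\item Deleting the sites of $\Rec(\xi)$ from a run from $\xi$ leaves a run from $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $h\le h_W^t$ is the count vector at time $t$, that $x$ is free there, and that $h(x)=h_W^t(x)$. By replay, $x$ is free at $h_W^t$ too. This gives the induction step.

(b) Let $R$ be a cycle at $\xi$ and let $x$ be free. If $x$ does not occur in $R$ then $R$ is also a cycle at $f(\xi,\{x\})$. Otherwise, moving the first occurrence of $x$ to the end of $R$ gives a cycle there.

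(c) Concatenating cycles gives a cycle whose counts are as large as we wish on $\Rec(\xi)$ and zero elsewhere. Replay the run after it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.fragile}]
By invariance of histories, there is a number $c$ such that $o$ is in state $a$ exactly when it has made $c$ moves, and it can make no more. We then say that $o$ is \df{finished}. In particular $o$ never belongs to a cycle.

Put $\Lambda=n^2sq^s$. Define a trajectory by $\xi_0=\xi$ and $\xi_{j+1}=f(\xi_j,\CC\setminus\Rec(\xi_j))$. By Lemma~\ref{l.basic}(a), it suffices to show that $o$ is finished in $\xi_{n\Lambda}$. Suppose that it is not.

The sets $\Rec(\xi_j)$ increase and omit $o$, so they take at most $n$ values. Hence they are equal for some $\Lambda+1$ consecutive configurations $\xi_j,\dots,\xi_{j+\Lambda}$ with $j+\Lambda\le n\Lambda$. Let $W=\CC\setminus\Rec(\xi_j)$. From now on runs start at $\xi_j$, and moves are counted from there. The count vector of $\xi_{j+\Lambda}$ is $H=h_W^\Lambda$.

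\step{1}{A run with count vector at most $H$ repeats no configuration.}
Otherwise a site of $W$ lies on a cycle at a configuration from which, by replay, $\xi_{j+\Lambda}$ can be reached. This contradicts Lemma~\ref{l.basic}(b).

\medskip
Call $D$ \df{successful} if it has the property in the hypothesis of the theorem. Let $R_D$ be the run obtained by activating $W\setminus D$ for $\Lambda$ steps. Its count vector is at most $H$.

\step{2}{If $D$ is successful then $R_D$ has at least $\Lambda$ moves.}
By replay and Lemma~\ref{l.basic}(c), some run $R$ from $\xi_j$ within $W\setminus D$ finishes $o$. After each of the steps making up $R_D$, site $o$ is unfinished. Replaying $R$ at that point, or at the start, shows that some site of $W\setminus D$ is free.

\medskip
For $v\in W$ let $g_v=h^\Lambda_{W\setminus\{v\}}$. The set of sites \df{essential} for the move $(w,k)$, where $w\in W$, is
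\[
 E(w,k)=\{v\in W: g_v(w)<k\}.
\]
It contains $w$, grows with $k$, and does not depend on $D$.

\step{3}{There is a successful $D$ such that $|E(w,k)|\le s$ for all moves of $R_D$.}
If $v\in D\cap W$ then the count vector of $R_D$ is at most $g_v$. So if $(w,k)$ occurs in $R_D$ then $D$ misses $E(w,k)$. For each $w$, take the least $k$ with $|E(w,k)|>s$, if there is one. The probability that $D$ misses one of these at most $n$ sets is at most $n(1-p)^s<\delta$.

\step{4}{For this $D$, the run $R_D$ has fewer than $\Lambda$ moves.}
Along $R_D$ the set $E(w,k)$ changes fewer than $s$ times for each $w$. So $R_D$ can be cut into at most $ns$ segments, in each of which all moves of a site $w$ have the same essential set $E(w)$.

Fix a segment. For each of the at most $n$ sets $S$ occurring in it as some $E(w)$, let $C_S$ be the set of moving sites with $E(w)=S$, and let $\nu(S)$ be the number of their moves in the segment. The sets $C_S$ are disjoint, and $C_S\subseteq S$.

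By replay, $g_S=\max_{v\in S}g_v\le H$ is the count vector of a run, which can be continued by $R_D/g_S$. The moves that remain in $R_D/g_S$ are exactly those with $E(w,k)\supseteq S$. Those coming from our segment are consecutive in it. They consist of $\nu(S)$ moves of $C_S$ and $\sum_{S'\supsetneq S}\nu(S')$ others. By step~1, at most $q^{|C_S|}-1$ moves of $C_S$ can follow each other without interruption. Thus
\[
 \nu(S)\le\bigl(q^{|C_S|}-1\bigr)\Bigl(1+\sum_{S'\supsetneq S}\nu(S')\Bigr).
\]
Iterating, the length of the segment is at most the sum of $\prod_i(q^{|C_{S_i}|}-1)$ over all nonempty chains $S_1\subsetneq\dots\subsetneq S_r$. The chains with a given top $S$ contribute less than
\[
 \prod_{S'\subseteq S}\Bigl(1+\bigl(q^{|C_{S'}|}-1\bigr)\Bigr)\le q^{|S|}\le q^s .
\]
So each segment has fewer than $nq^s$ moves, and $R_D$ has fewer than $n^2sq^s$.

\medskip
Steps 2 and 4 contradict each other.
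\end{proof}

\begin{example}\label{x.sharp}
Let $r=\lfloor\ln(n/\ln^2n)/|\ln(1-p)|\rfloor$, and form $\lfloor(n-1)/r\rfloor$ groups of $r$ sites. Each group runs through the $q^r$ words of a Gray code, with one site free at a time, and stops at the last word. A further site $o$ changes from $0$ to the final state $1$ when some group has reached its last word. This automaton is commutative. A group misses $D$ with probability at least $(\ln^2n)/n$, so the hypothesis of Theorem~\ref{t.fragile} holds with $\delta=1-p-o(1)$. The synchronous trajectory needs $q^r=n^{\gamma-o(1)}$ steps.
\end{example}

\section{Soldiers marching in bundles}\label{s.network}

Here we prove Theorem~\ref{t.network}. The \df{density} of a subset of a bundle is its relative size. Put
\[
 \alpha=1/200,\qquad\theta=\alpha/2,\qquad\beta=4\alpha,\qquad\eps=\alpha/(30\Delta).
\]

There is a $d$ such that for every $m$ one can construct in polynomial time a regular graph on $m$ vertices, of degree at most $d$, whose nontrivial normalized eigenvalues have absolute value at most $\eps^{3/2}$. For large $m$ see \cite{Alon}; for the remaining $m$ take the complete graph with loops. Put such a graph on each $B_y$. For $y\in N(x)$, give cell number $i$ of $B_x$ the neighbors of vertex $i\bmod m_y$ of $B_y$ as its \df{list for $y$}.

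A list is \df{accurate} for $Z\subseteq B_y$ if the fraction of its entries in $Z$ is within $\eps$ of the density of $Z$. The squared deviations over all vertices of $B_y$ add up to at most $\eps^3m_y/4$, and each vertex is used at most twice by $B_x$. By \eqref{e.sizes}, we obtain:
\begin{equation}\label{e.sample}
 \text{for each $Z\subseteq B_y$, all but $\eps m_x$ cells of $B_x$ have an accurate list.}
\end{equation}

Let us define the rule. An \df{update} of a cell $v\in B_x$ reads all its lists in a \df{first scan}, reads them again in a \df{second scan}, and then writes a state. A state $c$ \df{certifies} the pair $(a,s)\in\ZZ_{16}\times\St$ if $(c.\Age,c.\Cur)=(a,s)$ or $(c.\Age,c.\Prev)=(a+1,s)$. The scans give two kinds of \df{proposal}.
\begin{description}
\item[Copy] Any state seen in the first scan on more than $1/4$ of the list for $x$.
\item[Advance] The state $(a+1,f(s)(x),s(x))$, for any $a\in\ZZ_{16}$ and $s\in\St^{N(x)}$ such that for every $y\in N(x)$:
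\begin{enumerate}[(i)]
\item in the first scan, more than $1/4$ of the list for $y$ certifies $(a,s(y))$;
\item in the second scan, at least a fraction $1-\theta$ of this list has an age in $\{a,a+1,a+2\}$.
\end{enumerate}
\end{description}
A proposal of age $a$ is \df{outdated} if the present state of $v$, or another proposal, has age $a+1$. The cell adopts the first proposal, in some fixed order of the states, that is not outdated. If there is none, it keeps its state.

In $\aut^*$ both scans see the same configuration. For Section~\ref{s.lattice} we prove the theorem for the more general \df{lazy trajectories}. In these, each entry is read at its own time, and no read of the second scan precedes a read of the first. An update \df{begins} at its first read. It \df{ends} when the written state is first held, which is later than all its reads. The next update of the cell begins no earlier than that. In the definition of a round, being activated now means beginning and ending an update.

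Fix a lazy trajectory. Put $\tau(x,t)=0$ for $t\le0$. For $t\ge1$, let $V_u(x,t)$ be the set of cells of $B_x$ that have an age in $\{t,t+1,t+2\}$, modulo 16, at some time in $[\tau(x,t-1),u]$. Let $\tau(x,t)$ be the least $u\ge\tau(x,t-1)$ for which this set has density at least $1-\alpha$, or $\infty$ if there is none. Write $V(x,t)$ for the set at time $\tau(x,t)$, and $V^-(x,t)$ for the union of the sets at all earlier times. Then $V^-(x,t)$ has density below $1-\alpha$.

The \df{phase} of $x$ at time $r$ is the largest $t$ with $\tau(x,t)\le r$. An index $j\ge0$ is \df{due} for $x$ at time $r$ if $j=0$, or if $\tau(y,j-1)<r$ for all $y\in N(x)$.

For $t\ge0$, let $Z_u(x,t)$ be the set of cells of $B_x$ that violate one of the following conditions in the interval $\tau(x,t)\le r\le\min(u,\tau(x,t+1))$:
\begin{itemize}
\item at each time $r$, either the state is $\sigma(x,t)$, or it is $\sigma(x,t+1)$ and $t+1$ is due for $x$;
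\item the state never returns from $\sigma(x,t+1)$ to $\sigma(x,t)$.
\end{itemize}
Let $\mathcal H(u)$ be the statement that all sets $Z_u(x,t)$ have density at most $\beta$.

Suppose that $\mathcal H(u)$ holds, $t\ge1$ and $\tau(x,t)\le u$. Some cell of $V(x,t)$ lies outside $Z_u(x,t-1)$. When it showed an age in $\{t,t+1,t+2\}$, the index $t$ had to be due. Thus
\begin{equation}\label{e.order}
 \tau(y,t-1)<\tau(x,t)\quad\text{for all }y\in N(x).
\end{equation}
So up to time $u$ the phase of a site is finite and due, and the phases of neighbors differ by at most one.

\begin{lemma}\label{l.proposal}
Assume $\mathcal H(u-1)$, and fix $x$ and $t\ge0$. There is a set $X\subseteq B_x$ of density at most $13\Delta\eps$, containing the faulty cells, with the following property. Consider an update of a cell $v\in B_x\setminus X$ that begins at $b\ge\tau(x,t-7)$ and ends at $e\le\min(u,\tau(x,t+1))$.
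\begin{enumerate}[(a)]
\item In the first scan, more than $3/4$ of the list for each $y\in N(x)$ shows states $\sigma(y,i)$ where, at the time of reading, $i$ is due for $y$ and is at least the phase of $y$.
\item Every proposal is a state $\sigma(x,j)$, where $j$ is at least the phase of $x$ at time $b$ and is due for $x$ at time $e$. In particular $j\le t+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
During the reads, the phase of $x$ is in $[t-7,t]$ and that of $y\in N(x)$ is in $[t-8,t+1]$. Let $Y_y$ be the union of the at most ten corresponding sets $Z_{u-1}(y,\cdot)$. Let $X$ consist of the faulty cells, and of the cells whose list for some $y$ is inaccurate for $Y_y$ or for some $V^-(y,j)$ with $\max(1,t-9)\le j\le t+1$. The density bound follows from \eqref{e.sample}.

The fraction of the list for $y$ that lies in $Y_y$ is at most $10\beta+\eps<1/4$. The other entries are as in (a). Their indices $i$ lie in $[t-8,t+1]$, because $t+2$ is not due for $y$ before $\tau(x,t+1)$.

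A copy proposal is the state of at least one entry outside $Y_x$, so it satisfies (b).

Consider an advance proposal, given by $a$ and $s$. For each $y$, some entry outside $Y_y$ certifies $(a,s(y))$. If its state is $\sigma(y,i_y)$, then $s(y)=\zeta(y,j_y)$ and $j_y\equiv a\pmod{16}$, where $j_y\in\{i_y-1,i_y\}$. Here $j_y\ge0$, since the blank certifies nothing. All $j_y$ lie in $[t-9,t+1]$, so they equal a single number $j$. The proposal is therefore $\sigma(x,j+1)$, and $j+1\ge i_x$ is at least the phase of $x$ at time $b$.

It remains to show $\tau(y,j)<e$ for each $y$. This is clear if $j=0$. Otherwise, since $i_y\ge j$ was due, the time $\tau(y,j-1)$ precedes the second scan. If $\tau(y,j)\ge e$, then every entry counted in (ii) belongs to $V^-(y,j)$. These entries form a fraction below $1-\alpha+\eps<1-\theta$, contrary to (ii).
\end{proof}

A cell that has slept for a long time can show the right age by accident. The point of the next proof is that it cannot do so three times in a row without reading its lists afresh.

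\begin{lemma}\label{l.invariant}
$\mathcal H(u)$ holds for all $u$.
\end{lemma}

\begin{proof}
At time $0$, only faulty cells differ from $\sigma(x,0)$, and $\tau(x,1)>0$. This gives $\mathcal H(0)$. Assume $\mathcal H(u-1)$, and fix $x,t$ with $\tau(x,t)\le u$. Take $X$ from Lemma~\ref{l.proposal}. With the convention $V(x,j)=B_x$ for $j\le0$, we show that a cell
\[
 v\in\bigl(V(x,t)\cap V(x,t-3)\cap V(x,t-6)\bigr)\setminus X
\]
is not in $Z_u(x,t)$. This suffices, since $3\alpha+13\Delta\eps<\beta$. All times below are at most $\min(u,\tau(x,t+1))$.

Let $r_3\le\tau(x,t)$ be a time witnessing $v\in V(x,t)$, with $r_3=0$ if $t=0$. If $t\ge7$, the other two memberships give times $\tau(x,t-7)\le r_1<r_2<r_3$ at which the ages of $v$ lie in three disjoint triples. Some update ended in $(r_1,r_2]$, and the state held at $r_3$ was written by a later one. So Lemma~\ref{l.proposal} applies to that later update and to all subsequent ones. If $t\le6$, it applies to all updates, and $v$ starts in $\sigma(x,0)$.

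In either case, from time $r_3$ on, $v$ holds states $\sigma(x,j)$ with $j$ due and $t-7\le j\le t+1$. The index $j$ never decreases. Indeed, once $j$ is due, the phase of $x$ is at least $j-1$. Later proposals therefore have index at least $j-1$, and one of index $j-1$ is outdated while $v$ holds $\sigma(x,j)$. At time $r_3$ the age of $v$ forces $j\in\{t,t+1\}$. Both conditions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.network}]
The bounds on the degrees and on the number of states are clear from the construction.

\step{1}{Part (a) holds, and the history of $B_x$ reaches $\sigma(x,t)$ by time $\tau(x,t)$.}
The sets $Z_u(x,t)$ grow with $u$, so their union $Z(x,t)$ has density at most $\beta$. At time $\tau(x,t)$, every cell outside $Z(x,t-1)\cup Z(x,t)$ is in state $\sigma(x,t)$; for $t=0$ all nonfaulty cells are. From then until $\tau(x,t+1)$, only $\sigma(x,t)$ and $\sigma(x,t+1)$ can be held by more than $2/3$ of the cells. Once the latter is, it keeps a fraction above $2/3-\beta>1/3$, so the former cannot return.

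\step{2}{If $\tau(y,t)\le u_0$ for all $y$, and $[u_0,u_1]$ and $[u_1,u_2]$ are rounds, then $\tau(x,t+1)\le u_2$ for all $x$.}
Suppose that $\tau(x,t+1)>u_2$, and let $y\in N(x)$. Up to time $u_2$ the index $t+2$ is not due for $y$, and $\tau(y,t+2)>u_2$ by \eqref{e.order}.

Apply Lemma~\ref{l.proposal} to $y$, $t+1$ and $u=u_2$. For a cell outside the exceptional set, in any update within $[u_0,u_2]$, all proposals are $\sigma(y,t)$ or $\sigma(y,t+1)$. By part (a) of the lemma there is at least one copy proposal. The proposal of highest index $j$ is outdated only if the cell itself has age $j+1$. So after such an update the age of the cell is in $\{t,t+1,t+2\}$. Since $[u_0,u_1]$ is a round, all cells of $B_y$ outside a set $Y'_y$ of density at most $14\Delta\eps$ have such an age throughout $[u_1,u_2]$.

Now apply the lemma to $x$, $t$ and $u=u_2$. Consider a cell of $B_x$ that is not exceptional, has accurate lists for all $Y'_y$, and performs an update within $[u_1,u_2]$. Such cells have density at least $1-15\Delta\eps>1-\alpha$. In the first scan of this update, more than $3/4$ of the list for $y$ shows $\sigma(y,t)$ or $\sigma(y,t+1)$, and so certifies $(t,\zeta(y,t))$. Condition (ii) holds because $14\Delta\eps+\eps\le\theta$. Hence $\sigma(x,t+1)$ is proposed, and $\sigma(x,t)$, the only other possible proposal, is outdated. The cell ends with age $t+1$ or $t+2$. This gives $\tau(x,t+1)\le u_2$, a contradiction.

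\step{3}{Parts (b) and (c) hold.}
An interval containing a round is a round, so (b) follows from steps 1 and 2 by induction. Choose $p_0$ with $p_0^{\eps}\le1/20$. The probability that $D_k$ contains more than $\eps m_x$ cells of $B_x$ is at most $2^{m_x}p_0^{\eps m_x}\le10^{-m_x}$. So each period fails to be a round with probability at most $\kappa$. By Markov's inequality, more than $2t$ of the first $4t$ periods fail with probability at most $2\kappa$.
\end{proof}

\section{Three dimensions}\label{s.lattice}

To place $\aut^*$ into a lattice we need long connections between single cells. A chain of cells will almost certainly contain a stopped one. A thick cable will contain old messages that wake up at the wrong moment. We construct a wire that delivers only genuine messages, in order, and whose chance of being blocked is small regardless of its length.

A \df{wire} of length $\ell\ge2$ and width $m$ has \df{layers} $z=0,\dots,\ell$. The \df{nodes} of layer $z$ are the triples $\lambda$ of nonnegative integers with
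\[
 \lambda_1+\lambda_2+\lambda_3=n_z,\qquad n_z=\min(z,\ell-z,m).
\]
The single node of layer $0$ is the \df{source}, and that of layer $\ell$ is the \df{sink}. Write $|\cdot|$ for the maximum norm. Two nodes of a layer are \df{close} if $|\lambda-\lambda'|\le1$. A node $\lambda$ of layer $z\ge1$ has three \df{quorums}:
\[
 Q_i(\lambda)=\{\mu\text{ in layer }z-1:\ |\mu-\lambda|\le7,\ \mu_i\le(\lambda_i-2)^+\},\qquad i=1,2,3.
\]

\begin{lemma}\label{l.quorum}
If $\lambda,\lambda'$ are close or equal then $Q_i(\lambda)\cap Q_j(\lambda')\neq\emptyset$ for all $i,j$. Any two nodes of a quorum are joined within it by a path of close nodes.
\end{lemma}

\begin{proof}
Choose $k\notin\{i,j\}$. For both $h\ne k$, put $\mu_h=(\min(\lambda_h,\lambda'_h)-2)^+$. These two numbers add up to at most $(n_z-2)^+\le n_{z-1}$, so $\mu_k\ge0$ can be chosen to make the total $n_{z-1}$. The coordinates $h\ne k$ of $\mu$ are within $3$ of those of $\lambda$ and $\lambda'$, so the third is within $7$. Thus $\mu$ lies in both quorums.

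A quorum is the set of integer points of a box with a given coordinate sum. To go from one such point to another, repeatedly move a unit from a coordinate that is too large to one that is too small.
\end{proof}

Each node stores a \df{message} from a finite alphabet and a \df{label} from $\{0,\dots,299\}$. A node other than the source also stores a \df{record}, which names one of its quorums and gives a label for each member. Two close nodes of a layer $z\ge1$ \df{agree} if their records give the same label for some common member.

When activated, a node $\lambda$ other than the source looks for a quorum $Q$ such that
\begin{enumerate}[(i)]
\item any two distinct close nodes of $Q$ agree;
\item some member of $Q$ occurs in the record of $\lambda$ with a label different from its present one.
\end{enumerate}
If there is one, the node \df{fires}. It takes the first such $Q$, copies the message of its first member, records $Q$ with its present labels, and chooses a new label. This label must differ from its present label and from every label that a record in the next layer gives for it. At most $1+15^2$ labels are excluded. The source fires when it is given a message to send, and chooses its label in the same way.

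Initially all labels and messages are $0$, and each record names $Q_1$ with zero labels. We count this as firing number $0$ of every node.

\begin{lemma}\label{l.serial}
Under every schedule, \df{serial numbers} can be assigned to the firings with the following properties. Firing number $k$ of the source has serial number $k$. Any other firing has the same serial number and message as all the firings that it records. The serial numbers of each node strictly increase.

If all members of a quorum of $\lambda$ have serial number $k$, while that of $\lambda$ is smaller, then $\lambda$ fires with serial number $k$ when activated.
\end{lemma}

\begin{proof}
Among the present label of a node and its labels in the present records, equal labels always refer to the same firing. Indeed, a new label avoids all of these, including the one that may be recorded in the same step.

Now use induction on time. The records of two close nodes have a common member, by Lemma~\ref{l.quorum}. They give the same label for such a member exactly when they refer to the same firing of it. This happens exactly when the two nodes have the same serial number. Quorums are connected, so (i) says that all members of $Q$ have one serial number $k$.

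The quorum $Q$ meets the quorum recorded by $\lambda$. Hence $k$ is at least the serial number of $\lambda$, and (ii) says that it is larger. We give the new firing the serial number $k$. For the last claim, note that two quorums of $\lambda$ satisfying (i) intersect, so they have the same $k$.
\end{proof}

A message is \df{delivered} when the sink fires with its serial number. We will send a message only after the previous one has been delivered, so none will be skipped.

Let $F$ be a set of nodes not containing the source. Call a node \df{blocked} if it belongs to $F$, or if each of its three quorums contains a blocked node. The source is not blocked. Suppose that a message has been sent, and that in the $z$th of the following periods all nodes of layer $z$ outside $F$ are activated. By Lemma~\ref{l.serial} and induction on $z$, the message is delivered within $\ell$ periods unless the sink is blocked.

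\begin{lemma}\label{l.open}
Fix $C_0$ and let $\ell\le C_0m^2$. Suppose that $F$ is random, with $\Pr[S\subseteq F]\le\pi^{|S|}$ for every set $S$ of nodes. Then the probability that the sink is blocked tends to $0$ as $\pi\to0$, uniformly in $\ell,m$ and the law of $F$.
\end{lemma}

\begin{proof}
Define the distance between $\lambda$ in layer $z$ and $\lambda'$ in layer $z'$ as $\max(|z-z'|,|\lambda-\lambda'|/7)$. A node is at distance $1$ from the members of its quorums, and a ball of radius $r\ge1$ has $O(r^3)$ nodes. Put $M=10^6$, $r_0=1$ and $r_{k+1}=M2^kr_k$.

We use the decomposition into islands of \cite{GR}, in the manner of \cite{DRS}. Let $F_0=F$. Let $F_{k+1}$ consist of the nodes of $F_k$ that have another node of $F_k$ at a distance in $(r_k,r_{k+1}/5]$. Then $F_k\setminus F_{k+1}$ splits into \df{islands of level $k$}, of diameter at most $r_k$ and more than $r_{k+1}/5$ apart.

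\step{1}{With probability tending to $1$, for every $k$, the set $F_k$ lies in layers with $n_z\ge100r_k$.}
By induction, a node of $F_k$ has a witness set of $2^k$ nodes of $F$ within distance $r_k/4$ of it. For a node of $F_{k+1}$, unite its witness set of level $k$ with that of a partner. The two are disjoint because the partners are more than $r_k$ apart.

The number $T_k$ of possible witness sets of a node satisfies $T_0=1$ and $T_{k+1}\le O(r_{k+1}^3)T_k^2$. Since $\sum_k2^{-k}\log r_k<\infty$, we get $T_k\le c^{2^k}$ for a constant $c$. So a given node is in $F_k$ with probability at most $(c\pi)^{2^k}$.

The layers with $n_z<100r_k$ have $O(r_k^3)$ nodes if $100r_k\le m$. Otherwise the whole wire has $O(m^4)=O(r_k^4)$ nodes. Finally, $\sum_kr_k^4(c\pi)^{2^k}\to0$ as $\pi\to0$.

\medskip
Assume this event. Then $F_k$ is empty for large $k$, so every node of $F$ is in an island. Suppose that the sink is blocked. We walk from it toward the source along blocked nodes. At a node outside $F$ we may choose any $i$ and move to a blocked node of $Q_i$. It suffices to choose so that the walk avoids $F$, since it will then reach the source, which is not blocked.

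In each island $J$, of level $k$ say, fix an anchor $a$, in layer $z_J$. The layer $z_J+100r_k$ exists, by step~1. Let $\lambda$ be the position of the walk in that layer. If $\lambda$ is farther than $102r_k$ from $a$, the walk cannot meet $J$. Otherwise $J$ raises an \df{alarm} for the next $101r_k$ steps, which asks for an index $i$ with
\begin{equation}\label{e.index}
 a_i\ge20r_k,\qquad\lambda_i\le a_i+140r_k .
\end{equation}
Such an index exists. The set $I=\{i:a_i\ge20r_k\}$ is nonempty, and
\[
 \sum_{i\in I}(\lambda_i-a_i)\le(n_{z_J}+100r_k)-(n_{z_J}-40r_k)=140r_k .
\]
At each step we obey the current alarm of lowest level, and choose arbitrarily if there is none.

\step{2}{An alarm of level $k$ is disobeyed in at most $r_k$ steps.}
Two alarms of level $j$ start at least $r_{j+1}/5-204r_j\ge r_{j+1}/10$ steps apart. In particular they do not overlap. During an alarm of level $k$, alarms of lower levels thus take up at most
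\[
 \sum_{j<k}101r_j\Bigl(2+\frac{1010r_k}{r_{j+1}}\Bigr)\le\frac{101\cdot2024}{M}\,r_k\le r_k
\]
steps.

\step{3}{The walk misses every island that raises an alarm.}
When the walk is in a layer meeting $J$, the alarm has lasted between $99r_k$ and $101r_k$ steps, so it has been obeyed at least $98r_k$ times. An obeying step takes the $i$th coordinate from a value $w$ to at most $(w-2)^+$. Any other step raises it by at most $7$. By \eqref{e.index}, the coordinate is now at most
\[
 (\lambda_i-196r_k)^++7r_k\le(a_i-56r_k)^++7r_k<a_i-7r_k .
\]
But every node of $J$ has $i$th coordinate at least $a_i-7r_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.lattice}]
Take $\aut^*$ from Section~\ref{s.network}, with $\Delta=3$ and sites $x=0,\dots,n-1$. Call its cells \df{terminals}. For each entry $v'$ in a list of a terminal $v$, we install a request wire from $v$ to $v'$ and a reply wire from $v'$ to $v$, both of width $m$. These are the \df{wires of $v$}.

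\step{1}{The wires can be placed in the box so that two of them share a lattice cell only if they share a terminal.}
Assign to \df{slab} $x$ the wires inside $B_x$ and those between $B_x$ and $B_{x+1}$. Number the wires of each slab by $e=1,2,\dots$; there are at most $E=O(m)$ of them. Put $W=m+1$ and $L=W(E+m)$. Terminal number $i$ of $B_x$ sits at $(3Lx,Wi,0)$, and slab $x$ is the region with first coordinate in $[3Lx,3L(x+1)]$.

Wire $e$ follows a path $\gamma(0),\dots,\gamma(\ell)$. Each step changes the first coordinate by $\pm1$ and the others by at most $1$. In the third of the slab next to its starting terminal, the path keeps its second coordinate and climbs to height $We$. In the middle third it keeps this height and moves to the second coordinate of its other terminal. While doing so it crosses the middle third or, for a wire inside a bundle, goes to the far side of it and back. In the third next to the other terminal, it descends at constant second coordinate. Thus $\ell\le4L=O(m^2)$.

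Node $\lambda$ of layer $z$ is hosted by the lattice cell $\gamma(z)+(0,\lambda_1,\lambda_2)$. Since $\lambda_1,\lambda_2<W$, different wires are disjoint in the middle thirds, and meet in the outer thirds only if they share a terminal. A lattice cell hosts at most two nodes of any wire, and a bounded number in all.

The hosts of a node and of its quorum members are within distance $8$. A constant field of each cell describes its roles and the relative addresses of the nodes related to the nodes it hosts. Activating a lattice cell activates all that it hosts. This defines a finite-state rule of radius $8$ that depends only on $\aut$.

\step{2}{Under every schedule the terminals follow a lazy trajectory of $\aut^*$.}
A terminal starts a scan by sending a message on all its request wires. In the step in which a request is delivered, the receiving terminal sends its current state on the reply wire. In the step in which the last reply arrives, the scan is complete and the next scan is started. If the completed scan is a second scan, the terminal also writes its new state in this step. In the initial configuration the first requests have just been sent.

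No wire is given a message before its previous one is delivered. By Lemma~\ref{l.serial}, each reply is therefore a state held after the corresponding request was made. So the trajectory is lazy, and Section~\ref{s.network} gives part (a).

\step{3}{Part (b) holds.}
Let the schedule be $p$-tardy, and call $4L$ consecutive periods a \df{stage}. For a wire and a stage, let $F$ contain the nodes of layer $z\ge1$ whose host is in the set $D_k$ belonging to the $z$th period of the stage. Different hosts are independent, so Lemma~\ref{l.open} applies with $\pi=\sqrt p$.

Fix a block of eight consecutive stages. Say that $v$ \df{fails} if the sink of one of its wires is blocked in one of them. The probability of this is at most some $\rho(p)$ tending to $0$ with $p$. If $v$ does not fail, it completes a scan in every two stages. It therefore finishes its current update and performs a whole new one within the block.

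By step~1, the hosts of the wires of $v$ are disjoint from those of all but $c$ other terminals, where $c$ is an absolute constant. Any set of $k$ terminals thus contains $k/(c+1)$ or more whose failures are mutually independent. So more than $\eps m_x$ terminals of $B_x$ fail with probability at most
\[
 2^{m_x}\rho(p)^{\eps m_x/(c+1)}\le10^{-m_x},
\]
provided that $p$ is at most a small absolute constant $p_1$. Each block is then a round with probability at least $1-\kappa$. As in the proof of Theorem~\ref{t.network}, with probability at least $1-2\kappa$ the first $4t$ blocks contain $2t$ rounds. They take $128Lt=O(m^2t)$ periods.
\end{proof}

\section{Complexity}

\begin{proof}[Proof of Corollary~\ref{c.complexity}]
By Theorem~\ref{t.fragile} with $\delta=2/3$, the synchronous trajectory of a commutative decider turns the right output on in polynomial time. So the language is in $\mathrm P$.

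Conversely, a language in $\mathrm P$ has uniform circuits of polynomial size, with gates AND and OR of fan-in two, which take the input bits and their negations and have separate outputs for yes and no. Replace each input and each gate with a bundle of $m$ binary cells, where $m$ is so large that the number of bundles is at most $10^{m-2}$. Continue each output by a chain of identity gates with bundles of sizes $m-1,\dots,1$, ending in $o_{\rm yes}$ and $o_{\rm no}$ respectively.

Set the input bundles according to the word and all other cells to $0$. Give the cells lists as in Section~\ref{s.network}, with $\Delta=3$. A cell regards an argument of its gate as true if some entry of the corresponding list is $1$. It changes from $0$ to $1$ when its gate evaluates to true, and never changes back. A free cell then stays free and has only one possible move, so the automaton is commutative.

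The bundles of false gates remain $0$. For $p\le p_0$, with probability at least $1-2/9-1/100>2/3$, the set $D$ has density at most $\eps$ in every bundle. In that case, by \eqref{e.sample} and induction, the bundle of every true gate reaches a fraction at least $1-3\eps$ of ones. For a bundle of size one, this means that its cell turns on.

For any decider, a word is in the language exactly when some trajectory turns $o_{\rm yes}$ on. This reachability question is in $\mathrm{PSPACE}$ by Savitch's theorem.

Finally, a machine working in polynomial space is simulated by a one-dimensional cellular automaton on polynomially many sites $0,\dots,n-1$. We may assume that site $0$ shows no answer until some time $t$, and shows the right answer from then on. Apply Theorem~\ref{t.lattice} with $m_x=x+1$, so that $\kappa\le1/9$. The bundle $B_0$ is a single cell, so it never shows a wrong answer. Add two output cells at $(-1,0,0)$ and $(-2,0,0)$, each turning on when this cell shows the corresponding answer.

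Call $D$ bad if some schedule activating every cell outside $D$ infinitely often keeps the history of $B_0$ from reaching $\sigma(0,t)$. Let the adversary use such a schedule whenever $D$ is bad, and the synchronous one otherwise. The resulting random schedule can be cut into periods so as to be $p$-tardy, with $D_k=D$. Hence for $p\le p_1$, the set $D$ is bad with probability at most $2/9$. The right output cell is in $D$ with probability $p$. For $p\le\min(p_1,1/9)$ we have a $p$-robust decider.
\end{proof}

\end{document}
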